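# On the Cost of Sharing Weights by Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A TrojanNet fits several tasks with one weight vector, which each secret task reads through its own random permutation. We ask how much capacity is lost because a key can only shuffle the weights, and cannot also mask or rescale them. For linear models we prove that, on arbitrary data, the expected loss is at most $4.16\ln(n+1)$ examples per secret task for each layer of $n$ weights. The logarithm is necessary. The bound extends to nonlinear networks near a quantized initialization. It follows from a new inequality for the rank of $A+BP$, where $A$ and $B$ are arbitrary matrices over any field and $P$ is a random permutation matrix.

## 1 Introduction

Weight sharing, the use of one stored parameter in several roles, is an established way to get more out of a neural network. It can compress a single model [2] or pack many models into one. Packing schemes usually include a device that keeps the tasks apart, such as masks [3] or task-specific signs and phases [4].

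The TrojanNet of Guo, Wu and Weinberger [1] has no such device. Every task reads every weight at full strength, and a key changes only the order. Its authors nevertheless observe little interference, even when all keys are trained on the same data. A sender who hides a model in this way might wonder what a richer key would buy. Such a key could mask or rescale each weight separately for each task, and could be tuned after seeing both the data and the permutations.

In this paper we show that it would buy almost nothing. Capacity can be as large as the number of weights, but the best masks and rescalings add only a logarithmic number of examples per layer and secret task. We assume nothing about the data. The tasks may be identical, sparse or highly structured.

We also show that the logarithm cannot be removed, and that reusing one permutation in two layers can cost half of the capacity. The underlying inequality has consequences for random matrices. For example, after the columns of any square matrix are shuffled, all of its nonzero eigenvalues have at most logarithmic geometric multiplicity with high probability.

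## 2 Background

Following Cover [5], we measure capacity by the number of examples that a model can fit with arbitrary labels. For a linear model on given data, this is the rank of the data matrix. Matrices whose entries carry independent indeterminates have ranks described by matching and matroid theory [6, 7]. A permutation supplies no indeterminates, so cancellations can lower the rank. Our problem is to bound their effect.

**Ranks of random matrices.** The closest results that we know concern sparse ensembles. Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [8] determine the rank of a random matrix with prescribed row and column degrees over any field. They show that it meets the matching bound up to $o(n)$ when the degrees have a finite moment of order greater than two. Van der Hofstad, Müller and Zhu [9] obtain an asymptotic rank for symmetric configuration models. Glasgow, Kwan, Sah and Sawhney [10] characterize the real rank exactly for sparse Erdős–Rényi graphs. For more general permuted matrices, freeness over the diagonal [11] describes limiting spectra but does not control exact rank. We obtain a logarithmic error, with an absolute constant, for all matrices.

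**Origin of the method.** We borrow two ideas. Adding a random number of single columns makes short linear relations rare; this is *pinning* [8, 12]. Interactions can be exchanged for such side information at a state-dependent rate; this is *adaptive interpolation* [13]. Our contribution is a discrete inequality that combines the two with no error term.

**Sharing model.** There are $K\ge2$ tasks and a weight vector $\mathbf w\in\mathbb F^d$, where $\mathbb F$ is any field. The weights are divided into layers of sizes $d_1,\dots,d_L$.

- *Task $k$* is a fixed matrix $X_k\in\mathbb F^{m_k\times d}$ with one row per example.
- Its *key* is a permutation matrix $P_k$ that preserves each layer. The public task has $P_1=I$. The other $(K-1)L$ layer permutations are independent and uniform.
- The *sender* chooses $\mathbf w$, and task $k$ outputs $X_kP_k\mathbf w$.

Nonlinear networks are treated in Section 3.2.

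## 3 Shuffling and Masking

The capacity of the TrojanNet, and its capacity with richer keys, are

$$
R=\operatorname{rk}\begin{pmatrix}X_1P_1\\ \vdots\\ X_KP_K\end{pmatrix},
\qquad
R^*=\max_{\Lambda_1,\dots,\Lambda_K\text{ diagonal}}
\operatorname{rk}\begin{pmatrix}X_1P_1\Lambda_1\\ \vdots\\ X_KP_K\Lambda_K\end{pmatrix}.
$$

Both use the same permutations, and the maximum is taken after they are drawn. Clearly $R\le R^*$.

**The benchmark.** For a set $S$ of weights, let $r_k(S)$ be the rank of the columns of $X_kP_k$ indexed by $S$. It is classical that

$$
R^*=\max_{S_1\sqcup\dots\sqcup S_K=[d]}\ \sum_k r_k(S_k)
=\min_{S\subseteq[d]}\Big(d-|S|+\sum_k r_k(S)\Big). \tag{1}
$$

We recall the proof of the first equality in the appendix. The second is the matroid union theorem [7, Chapter 42]. Thus $R^*$ is the capacity obtained by dividing the weights among the tasks in the best way, with no interference at all.

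### 3.1 Provable capacity of shuffled weights

Let $\varphi=(1+\sqrt5)/2$ and

$$
\beta=2(K-1)\sum_{l=1}^L\log_\varphi(d_l+1)\ \le\ 4.16\,(K-1)\sum_{l=1}^L\ln(d_l+1).
$$

The next two theorems determine the worst-case cost of shuffling, up to a constant factor for each fixed $K$. All theorems are proved in the appendix.

**Theorem 1.** *For all $X_1,\dots,X_K$, we have $\mathbb E[R^*-R]\le\beta$. Moreover, for every $t\ge0$,*

$$
\Pr\big[R^*-R\ge\beta+(K-1)Lt\big]\le\varphi^{-t}.
$$

**Theorem 2.** *If $K=2$ and every $d_l$ is even, there are data with $\mathbb E[R^*-R]\ge\frac12\sum_l\ln(d_l+1)$. If $K\le\min_l d_l$, there are data with $R^*-R=(K-1)L$ for all keys.*

For a sense of scale, take one secret task and 26 million weights in 54 layers, roughly the dimensions of ResNet50. Then $\beta<3000$.

Theorem 1 follows from a statement about two matrices.

**Theorem 3.** *Let $A,B\in\mathbb F^{m\times n}$. Let $P$ be a uniform $n\times n$ permutation matrix, and let $\Lambda$ be a diagonal matrix of independent indeterminates. Then*

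$$
\text{(i)}\quad \mathbb E\,\varphi^{\operatorname{rk}(A+BP\Lambda)-\operatorname{rk}(A+BP)}\le(n+1)^2,
$$

$$
\text{(ii)}\quad \mathbb E\,2^{\operatorname{rk}A-\operatorname{rk}(A+BP)}\le n+1.
$$

*Equality holds in (ii) when $A=I$ and $B=-I$.*

The proof pairs the columns of $A$ and $B$ one at a time. Alongside the pairs it keeps $a$ unpaired columns of $A$ and $b$ unpaired columns of $B$, and it sums the exponential moment over all $a,b$. Forming another pair never increases this sum. Initially the sum has $(n+1)^2$ terms equal to one. At the end it has a single term, which is the left side of (i).

### 3.2 Practical considerations

**Nonlinear networks.** Let $f_k(\mathbf w)\in\mathbb R^{m_k}$ list the outputs of a network on the inputs of task $k$. Near an initialization $\mathbf w^0$, the role of $X_k$ is played by the Jacobian $Df_k(P_k\mathbf w^0)$. This matrix depends on the key. When $\mathbf w^0$ is quantized, enough of the key remains independent of it.

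**Theorem 4.** *Fix $\mathbf w^0$ with at most $q$ distinct values in each layer. Suppose each $f_k$ is continuously differentiable near every layerwise permutation of $\mathbf w^0$. Define $R$ and $R^*$ using $X_k=Df_k(P_k\mathbf w^0)$. Then $\mathbb E[R^*-R]\le q\beta$. There are $R$ examples on which the nonlinear TrojanNet exactly attains every label vector sufficiently close to its initial outputs.*

A random-sign initialization has $q=2$. If the outputs are centered and multiplied by a large enough constant, as in lazy training [14], any given labels on these examples can be fit.

Linear growth in $q$ is unavoidable in this generality. Take one layer in which each of $q$ values occurs at least twice, and let $f_1=f_2$ list the first $q$ power sums of the weights. The two blocks of the joint Jacobian coincide, and any $q$ columns belonging to distinct values are independent. Hence $R=q$, while (1) gives $R^*=2q$.

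**Reusing a permutation across layers.** Guo et al. recommend changing the permutation from layer to layer. Theorem 1 needs this precaution. Take two layers of size $n$, let $X_1=X_2=(I\ \ {-I})$, and use the same permutation $Q$ in both layers. Then $X_2P_2=QX_1$, so $R=n$. Giving one layer to each task shows that $R^*=2n$.

**Pseudo-random keys.** For rational data, $R$ and $R^*$ are computable in polynomial time [7]. A generator that violated the tail bound of Theorem 1 by a non-negligible amount could therefore be distinguished from a uniform one, given the data. The bound thus carries over to cryptographically secure generators, up to a negligible error.

## 4 Applications

### 4.1 Fitting secret tasks

By (1), any division of the weights gives a lower bound on $R^*$, and Theorem 1 transfers it to the TrojanNet. We give three examples with $L=1$. Write $\rho_k=\operatorname{rk}X_k$.

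**A public task in general position.** Suppose $K=2$, $m_1\le d$, and every $m_1$ columns of $X_1$ are independent. Give the secret task a column basis and the public task the remaining weights. For every secret task, we get

$$
\mathbb E R\ge\min(d,\ m_1+\rho_2)-\beta .
$$

**Tasks that tolerate random pruning.** Suppose $\sum_k s_k\le d$, and keeping $s_k$ random columns of $X_k$ lowers its rank by at most $\varepsilon_k$ in expectation. Dividing the weights at random gives

$$
\mathbb ER\ge\sum_k(\rho_k-\varepsilon_k)-\beta .
$$

With $s_k=d/K$, this is a sufficient condition for the rule in [1] that each key receives a $1/K$ share of the capacity.

**Arbitrary tasks.** Fix a column basis of each $X_k$. Assign each weight covered by a permuted basis to one task whose basis covers it. Counting the covered weights gives

$$
\mathbb ER\ge d\Big(1-\prod_k(1-\rho_k/d)\Big)-\beta .
$$

If $\sum_k\rho_k\le d$, this is at least $(1-1/e)\sum_k\rho_k-\beta$. The first term equals $\mathbb ER^*$ when all columns outside the bases vanish. Taking $\rho_k=d/K$ shows that the $1/K$ rule can fail by a fraction approaching $1/e$, and that masks cannot repair this failure.

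### 4.2 Random matrices

**Sparse matrices.** Consider a bipartite configuration model with $d$ edges and arbitrary degrees. Its biadjacency matrix is $CPH$, where $C$ and $H$ record which half-edges belong to which vertices. Take $X_2=C$, and choose $X_1$ with kernel $\operatorname{im}H$. By Appendix A.2,

$$
R^*-R=\operatorname{rk}(CP\Lambda H)-\operatorname{rk}(CPH).
$$

The nonzero entries of $CP\Lambda H$ are algebraically independent, so its rank is the matching number [6]. Over every field, the rank therefore falls short of the matching number by at most $4.16\ln(d+1)$ in expectation. For this model, that replaces the $o(n)$ accuracy of [8] by a logarithm and needs no moment condition.

**Eigenvalues.** Theorem 3 bounds the geometric multiplicity of an eigenvalue specified in advance. Its proof also handles all eigenvalues at once, although they depend on $P$.

**Theorem 5.** *Let $M$ be any $n\times n$ matrix over an algebraically closed field. Let $\mu$ be either the largest geometric multiplicity of an eigenvalue of $M+P$, or the largest geometric multiplicity of a nonzero eigenvalue of $MP$ (zero if there is none). Then $\mathbb E\,\varphi^\mu\le2(n+1)^6$.*

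Thus $\mu=O(\log n)$ with high probability. This order is attained by $P$ itself, whose eigenvalue $1$ has one independent eigenvector per cycle.

## 5 Discussion and Conclusion

We showed that a random shuffle separates tasks almost as well as the best masks and rescalings applied on top of it. Up to a logarithmic loss, the only obstacle to fitting the tasks together is an overloaded set of weights, as described by (1).

Our results concern exact fitting. They do not bound the norm of the fitted weights, the test error, or the detectability of the secret task. Theorem 2 shows that the factor $K-1$ and the logarithm are each necessary, but we do not know whether their product is. We also do not know whether the sharp constants of Theorem 3(ii) hold in part (i).

## A Appendix

We write $[\mathcal E]$ for the indicator of a statement $\mathcal E$. Extending the field does not change a rank, and substituting values for indeterminates cannot increase it.

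### A.1 The two-matrix inequality

**Theorem 3(i).** $\mathbb E\,\varphi^{\operatorname{rk}(A+BP\Lambda)-\operatorname{rk}(A+BP)}\le(n+1)^2$.

*Proof.* Work over $\mathbb F(\lambda_1,\dots,\lambda_n)$. List the columns of $A$, each with its diagonal entry of $\Lambda$, in a uniformly random order as $(x_1,\lambda_1),\dots,(x_n,\lambda_n)$. Independently, list the columns of $B$ in a uniformly random order as $y_1,\dots,y_n$. Pairing $x_i$ with $y_i$ gives a uniform matching.

For $0\le N\le n$ and $0\le a,b\le N$, define

$$
\begin{aligned}
V_N(a,b)&=\operatorname{span}\big(x_1,\dots,x_a,\ y_1,\dots,y_b,\ \{x_i+y_i:i>N\}\big),\\
V^*_N(a,b)&=\operatorname{span}\big(x_1,\dots,x_a,\ y_1,\dots,y_b,\ \{x_i+\lambda_iy_i:i>N\}\big),
\end{aligned}
$$

and

$$
g_N(a,b)=\varphi^{\dim V_N^*(a,b)-\dim V_N(a,b)},\qquad
Z_N=\mathbb E\sum_{a,b=0}^N g_N(a,b).
$$

Then $Z_0$ is the expectation to be bounded. When $N=n$ the two spaces coincide, so $Z_n=(n+1)^2$. It suffices to prove $Z_{N-1}\le Z_N$. Fix $N\ge1$ and drop it from the notation.

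*Step 1: forming one more pair.* For $a,b<N$, define $\tilde g(a,b)$ like $g(a,b)$, after adding $x_{a+1}+y_{b+1}$ to $V(a,b)$ and $x_{a+1}+\lambda_{a+1}y_{b+1}$ to $V^*(a,b)$.

Exchange positions $a+1$ and $N$ in the first list, and positions $b+1$ and $N$ in the second. This preserves the law of the lists and turns $\tilde g(a,b)$ into $g_{N-1}(a,b)$. Applying this separately for each $(a,b)$ gives

$$
Z_{N-1}=\mathbb E\sum_{a,b=0}^{N-1}\tilde g(a,b). \tag{2}
$$

*Step 2: a pointwise inequality.* Define

$$
I(a,b)=[\,y_{b+1}\in V(a,b)\,]\quad(b<N),\qquad
J(a,b)=[\,x_{a+1}\in V^*(a,b)\,]\quad(a<N).
$$

The function $I$ is nondecreasing in $a$, and $J$ is nondecreasing in $b$. We claim that for every ordering and all $a,b<N$,

$$
\tilde g(a,b)\le g(a,b)+(Ig)(a+1,b)-(Ig)(a,b)+(Jg)(a,b+1)-(Jg)(a,b). \tag{3}
$$

Write $x=x_{a+1}$, $y=y_{b+1}$ and $\lambda=\lambda_{a+1}$, and omit the argument $(a,b)$. Put

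$$
u=\frac{g(a+1,b)}{g}=\varphi^{[x\notin V^*]-[x\notin V]},\qquad
v=\frac{g(a,b+1)}{g}=\varphi^{[y\notin V^*]-[y\notin V]},
$$

$$
s=\frac{\tilde g}{g}=\varphi^{[x+\lambda y\notin V^*]-[x+y\notin V]}.
$$

Let $I'=I(a+1,b)\ge I$. Since $J(a,b+1)\ge J$, inequality (3) follows from

$$
s\le 1+(I'u-I)+J(v-1). \tag{4}
$$

If $I=1$, then $[x+y\notin V]=[x\notin V]$. If $J=1$, then $[x+\lambda y\notin V^*]=[y\notin V^*]$. We use these facts in three cases.

**Case 1: $y\in V$.** Here $I=I'=1$.

- If $J=0$, then $s\le\varphi^{1-[x\notin V]}=u$, which is the right side of (4).
- If $J=1$, then $s=uv$ and $u\le1\le v$. Since $(1-u)(v-1)\ge0$, we get $s\le u+v-1$, which is the right side of (4).

**Case 2: $y\notin V$ and $x+y\notin V$.** Here $I=0$ and $I'u\ge0$.

- If $J=0$, then $s\le1$, and the right side of (4) is at least $1$.
- If $J=1$, then $s=v$, and the right side of (4) is at least $v$.

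**Case 3: $y\notin V$ and $x+y\in V$.** Here $x\notin V$, and $y$ lies in the span of $V$ and $x$. So $I=0$ and $I'=1$.

- If $J=0$, then $u=1$. The right side of (4) is $2$, while $s\le\varphi$.
- If $J=1$, then $u=1/\varphi$, $v\le1$ and $s=\varphi v$. The right side of (4) is $u+v$. Since $\varphi=1+1/\varphi$, we have $s=v+v/\varphi\le v+u$.

This proves (3).

*Step 3: summation.* Sum (3) over $0\le a,b<N$. The differences telescope. Dropping the negative boundary terms and using $I,J\le1$ gives

$$
\sum_{a,b<N}\tilde g(a,b)\le\sum_{a,b<N}g(a,b)+\sum_{b<N}g(N,b)+\sum_{a<N}g(a,N)\le\sum_{a,b\le N}g(a,b). \tag{5}
$$

Taking expectations and using (2) gives $Z_{N-1}\le Z_N$. ∎

**Theorem 3(ii).** $\mathbb E\,2^{\operatorname{rk}A-\operatorname{rk}(A+BP)}\le n+1$, *with equality for $A=I$ and $B=-I$.*

*Proof.* Keep the random lists, and set

$$
h_N(a)=2^{\,a+n-N-\dim V_N(a,0)}.
$$

The exponent is the dimension of the space of linear relations among the listed generators of $V_N(a,0)$. Fix $N\ge1$, and define

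$$
\tilde h(a)=h_N(a)\,2^{[x_{a+1}+y_N\in V_N(a,0)]}\quad(a<N),\qquad
I(a)=[\,y_N\in V_N(a,0)\,]\quad(a\le N).
$$

Exchanging $x_{a+1}$ with $x_N$ shows that $\mathbb E\tilde h(a)=\mathbb Eh_{N-1}(a)$. We claim that

$$
\tilde h(a)\le h_N(a)+I(a+1)h_N(a+1)-I(a)h_N(a).
$$

If $I(a)=1$, both sides equal $h_N(a+1)$. If $I(a)=0$ and $x_{a+1}+y_N\notin V_N(a,0)$, the left side is $h_N(a)$ and the claim is clear. In the remaining case, $I(a+1)=1$ and $x_{a+1}\notin V_N(a,0)$, so both sides equal $2h_N(a)$.

Summing over $a<N$ and iterating in $N$ gives

$$
\mathbb E\,2^{\,n-\operatorname{rk}(A+BP)}=\mathbb Eh_0(0)\le\sum_{a=0}^n\mathbb Eh_n(a)\le(n+1)\,2^{\,n-\operatorname{rk}A}.
$$

The last step holds because a subfamily of the columns of $A$ has at most as many independent relations as the whole family.

For the equality case, $n-\operatorname{rk}(I-P)$ is the number of cycles of $P$. Two raised to this number counts the invariant subsets of $[n]$. For each size $0,\dots,n$, the expected number of invariant subsets is one. ∎

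### A.2 Capacity proofs

We first recall the classical description of $R^*$. Take any diagonal matrices $\Lambda_k$, over any extension field, and a nonzero minor of maximal order in the scaled matrix. Expand the minor along the row blocks of the tasks. Some term is nonzero. That term divides the columns of the minor into disjoint sets $S_k$, with $S_k$ independent in $X_kP_k$. So the rank is at most the maximum in (1). Conversely, taking $\Lambda_k$ to be the indicator of $S_k$ gives rank $\sum_k r_k(S_k)$. This proves the first equality in (1).

It follows that the rank equals $R^*$ when all diagonal entries are independent indeterminates. Dividing each column by its entry of $\Lambda_1$ shows that this remains true with $\Lambda_1=I$.

**Theorem 1.** $\mathbb E[R^*-R]\le\beta$ *and* $\Pr[R^*-R\ge\beta+(K-1)Lt]\le\varphi^{-t}$.

*Proof.* Order the $T=(K-1)L$ pairs $(k,l)$ with $k\ge2$. For each pair in turn, multiply the columns of the block belonging to task $k$ and layer $l$ by new indeterminates. Let $\Delta_{k,l}$ be the resulting increase in rank. By the preceding paragraph,

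$$
R^*-R=\sum_{k,l}\Delta_{k,l}.
$$

Fix $(k,l)$ and condition on all the other permutations. Work over the field generated by the earlier indeterminates, and take the quotient by the span of the columns outside layer $l$. This span does not depend on the remaining permutation.

In the quotient, the columns of layer $l$ have the form $A+BP$. Here $A$ is the contribution of the other tasks, $B$ is the unpermuted contribution of task $k$, and $P$ is uniform. The current step replaces this matrix by $A+BP\Lambda$. Theorem 3(i) therefore gives $\mathbb E\varphi^{\Delta_{k,l}}\le(d_l+1)^2$. By convexity,

$$
\mathbb E\,\varphi^{(R^*-R-\beta)/T}\le\frac1T\sum_{k,l}\frac{\mathbb E\varphi^{\Delta_{k,l}}}{(d_l+1)^2}\le1 .
$$

Jensen's inequality gives the expectation bound, and Markov's inequality gives the tail bound. ∎

**Theorem 2.** *For $K=2$ and even layer sizes, the expected gap can be at least $\frac12\sum_l\ln(d_l+1)$. For $K\le\min_l d_l$, the gap can equal $(K-1)L$.*

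*Proof.* Both $R$ and $R^*$ add over layers when each example is supported in one layer. It suffices to treat one layer of size $n$.

For the first claim, give both tasks the rows $e_{2i-1}-e_{2i}$ for $1\le i\le n/2$. The rows of the joint matrix describe a fixed perfect matching and a uniform one. Their union consists of even cycles, where a doubled edge counts as a cycle. Let $c$ be the number of cycles. The kernel consists of the vectors constant on each cycle, so $R=n-c$.

Color each cycle alternately and give one color to each task. Each task receives one endpoint of each of its pairs, so $R^*=n$.

Now reveal the random matching one edge at a time. When $i$ open paths remain, a chosen endpoint closes its own path with probability $1/(2i-1)$. Hence

$$
\mathbb E[R^*-R]=\mathbb Ec=\sum_{i=1}^{n/2}\frac1{2i-1}\ge\frac12\ln(n+1).
$$

For the second claim, give every task the single row $(1,\dots,1)$. Then $R=1$, while giving each task a weight of its own shows that $R^*=K$. ∎

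**Theorem 4.** *At an initialization with at most $q$ values per layer, $\mathbb E[R^*-R]\le q\beta$, and some $R$ outputs can be prescribed locally.*

*Proof.* Condition on all the vectors $P_k\mathbf w^0$. For each $k\ge2$, fix a layerwise permutation $Q_k$ with $Q_k\mathbf w^0=P_k\mathbf w^0$, and write $P_k=Q_kP_k'$. Set $Q_1=P_1'=I$.

Under this conditioning, the matrices $X_kQ_k$ are fixed. The matrices $P_k'$ for $k\ge2$ are independent and uniform on the stabilizer of $\mathbf w^0$. This stabilizer is the product of the symmetric groups on the sets of equal weights within each layer.

Apply Theorem 1 to the matrices $X_kQ_k$, with these sets as the layers. Layer $l$ contributes at most $q$ sets, each of size at most $d_l$. The conditional expected gap is therefore at most $q\beta$.

The Jacobian of $\mathbf w\mapsto(f_k(P_k\mathbf w))_{k\le K}$ at $\mathbf w^0$ has rank $R$. Choose $R$ independent rows. By the implicit function theorem, the corresponding outputs take every value in a neighborhood of their initial value. ∎

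### A.3 Eigenvalue multiplicities

**Theorem 5.** $\mathbb E\,\varphi^\mu\le2(n+1)^6$.

*Proof.* For $M+P$, take $A=M-\theta I$ and $B=I$. For $MP$, take $A=-\theta I$ and $B=M$. In the first case, $\det(A+BP\Lambda)$ contains the term $\pm\lambda_1\cdots\lambda_n$. In the second, its constant term is $(-\theta)^n$. So $A+BP\Lambda$ has rank $n$ for every relevant $\theta$, and the rank gap is the geometric multiplicity of $\theta$.

Write $g_N^\theta$ and $\tilde g^\theta$ for the quantities of Appendix A.1. Write $g_N^\circ$, $\tilde g^\circ$ and $Z_N^\circ$ for their versions when $\theta$ is a new indeterminate. That proof gives $Z_N^\circ\le(n+1)^2$ for all $N$.

Every minor involved has degree at most $n$ in $\theta$. Each of the two dimensions defining $g$ therefore differs from its generic value for at most $n$ values of $\theta$. So the set

$$
S_N(a,b)=\{\theta\in\mathbb F: g_N^\theta(a,b)\ne g_N^\circ(a,b)\}
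$$

has at most $2n$ elements. The same holds for the analogous set $\tilde S(a,b)$ defined from $\tilde g$. Put

$$
W_N=\mathbb E\sum_{a,b\le N}\ \sum_{\theta\in S_N(a,b)}g_N^\theta(a,b).
$$

Then $W_n=0$.

Fix $N\ge1$ and let $\Theta=\bigcup_{a,b<N}\tilde S(a,b)$, so that $|\Theta|\le2n^3$. The exchange used for (2) does not depend on $\theta$, and (5) holds for every ordering and every $\theta$. Hence

$$
\begin{aligned}
W_{N-1}
&=\mathbb E\sum_{a,b<N}\ \sum_{\theta\in\tilde S(a,b)}\tilde g^\theta(a,b)
\le\mathbb E\sum_{\theta\in\Theta}\ \sum_{a,b<N}\tilde g^\theta(a,b)\\
&\le\mathbb E\sum_{\theta\in\Theta}\ \sum_{a,b\le N}g_N^\theta(a,b)
\le W_N+2n^3Z_N^\circ .
\end{aligned}
$$

The last step separates the terms with $\theta\in S_N(a,b)$ from the others, each of which equals $g_N^\circ(a,b)$.

Iterating gives $W_0\le2n^4(n+1)^2$. Finally,

$$
\mathbb E\varphi^\mu\le\mathbb E\max_\theta g_0^\theta(0,0)\le W_0+Z_0^\circ\le(2n^4+1)(n+1)^2\le2(n+1)^6 .
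$$

∎
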